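\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Nrelu}{N_{\mathrm{ReLU}}}
\newcommand{\Nrad}{N_{\mathrm{rad}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Cost of Flattening a Deep Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To {\em flatten} a neural network is to approximate it, in mean square, by a network with one hidden layer. We determine the worst-case cost of flattening a bounded ReLU network on $\R^d$ with $L\ge2$ hidden layers of width $W$, under {\em every} log-concave input distribution and with {\em no} restriction on the weights. When each shallow unit may choose its own activation function, $W^{L(d-1)+o(1)}$ units are necessary and sufficient as $W\to\infty$; for ReLU units the exponent lies between $L(d-1)$ and $Ld$. The two known benefits of depth, one exponential in $L$ and one exponential in $d$, therefore multiply. We also determine, up to a polynomial, the shallow width needed for Lipschitz radial functions.
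\end{abstract}

\section{Introduction}

A network with one hidden layer can approximate anything that a deep network computes, provided it is wide enough. Whatever advantage depth offers in expressive power is thus a matter of price. Given a network on $\R^d$ with $L$ hidden layers of width $W$, and a distribution on its inputs, how many units does a shallow imitation need?

There are two classical partial answers. The first is exponential in the {\em depth}. A deep network can oscillate $2^{\Omega(L)}$ times along a line, and a shallow ReLU network needs a unit for every oscillation~\cite{Tel}. This argument gains nothing from the dimension. A deep network can have about $(W/d)^{Ld}$ linear regions~\cite{MPCB}, but $N$ shallow units already create about $(N/d)^d$ regions, so $d$ cancels from the exponent. The second answer is exponential in the {\em dimension}. Eldan and Shamir~\cite{ES} found a network with two hidden layers and polynomial width whose shallow approximations need $2^{\Omega(d)}$ units.

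Bounds of the second kind come with conditions. The input density in~\cite{ES} is the square of a band-limited function, which rules out Gaussian tails and compact support. For more familiar distributions one usually assumes that the weights of the shallow network are bounded~\cite{Dan,BGO}, because units with huge weights can nearly cancel and leave behind a function that resembles none of them. Recent work removes this assumption for certain product distributions, including the uniform distribution on a cube~\cite{ZR}. None of these results gives the true price as a function of the size of the deep network.

We therefore ask: {\em What is the cost of flattening a network of given depth and width, when the weights are unrestricted and the input distribution is not ours to choose?} We show that the cost is roughly one shallow unit per linear region, $W^{(1+o(1))Ld}$ for wide networks in high dimension, and that the exponent is the same for all log-concave distributions.

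The lower bound comes from looking at the input space one small ball at a time. On a ball, the low-degree part of a function of $u\cdot x$ is a polynomial in $u\cdot x$, and this remains true wherever the ball is centered. So once the directions of a shallow network have been chosen, its low-degree parts on all balls of a given radius lie in {\em one} linear space of small dimension. Large weights do not help, since no linear combination leaves this space. It then suffices to build a deep network that looks different on different balls.

\paragraph{Our Contributions.}
We allow the shallow model more freedom than usual. An {\em $r$-unit} is an essentially arbitrary function of $r$ linear features of the input; an ordinary neuron is a $1$-unit.
\begin{enumerate}
\item We prove that, under every log-concave distribution, flattening a network with $L\ge2$ hidden layers of width $W$ takes $W^{L(d-r)+o(1)}$ $r$-units in the worst case (Theorem~\ref{thm:main}). The bounds are explicit in all parameters. For ReLU units our upper and lower bounds are further apart, by a factor of about $W^L$ out of $W^{Ld}$.

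\item We give a general lower bound for sums of $r$-units that does not involve their weights (Section~\ref{sec:translation}), and an explicit deep network to which it applies (Section~\ref{sec:hard}). A single network is hard for all distributions satisfying a mild regularity condition.

\item We provide methods for flattening an arbitrary bounded network that attain the upper bounds (Section~\ref{sec:upper}).

\item We deduce that two hidden layers of polynomial width can require $d^{d}$ shallow units, and that $L$ hidden layers of width $O(d)$ can require $2^{Ld}$. This holds with unrestricted weights under the Gaussian, under every other log-concave distribution, and under every slightly smoothed bounded distribution (Section~\ref{sec:natural}).

\item We show that the shallow width needed to approximate all $1$-Lipschitz radial functions on the unit ball to accuracy $\epsilon$ is $(1+\frac1{\epsilon d})^{\Theta(d)}$, up to a factor polynomial in $d$ (Section~\ref{sec:radial}). For $\epsilon\ge 1/d$ this is $2^{\Theta(1/\epsilon)}$. Safran, Eldan, and Shamir~\cite{SES} had proved an upper bound of $(d/\epsilon)^{\mathrm{poly}(1/\epsilon)}$ and ruled out $\mathrm{poly}(d,1/\epsilon)$.
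\end{enumerate}

\subsection{Additional Related Work}

Daniely~\cite{Dan} separated two hidden layers from one on a product of spheres, assuming exponentially bounded weights. Venturi, Jelassi, Ozuch, and Bruna~\cite{VJOB} extended the Fourier method of~\cite{ES} beyond radial functions, and Safran, Reichman, and Valiant~\cite{SRV} treated targets with a constant Lipschitz parameter, under a weight bound. The closest recent results are two. Bortolotto, Ganacim, and Oliveira~\cite{BGO} prove a separation exponential in $d$ under the Gaussian, for shallow networks with subexponentially bounded weights. Zhu and Ren~\cite{ZR} prove one on a uniform cube against sums of arbitrary square-integrable ridge functions, and also study general Lipschitz targets under product distributions. Safran~\cite{Saf} separates larger depths from one another, using a distribution whose support has exponential radius; we compare only with one hidden layer.

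That polynomial projection on a ball preserves ridge functions is classical, going back to Logan and Shepp~\cite{LS}. It underlies the sharp rates for ridge approximation of smoothness classes in fixed dimension~\cite{Mai,Pet}, their extension to $r$-units~\cite{GSSV}, and lower bounds for radial functions on a ball~\cite{KLM}. Our upper bounds follow the pattern of~\cite{Pet,GSSV}, with attention to the dimension and the distribution. That a small linear space cannot approximate many nearly orthogonal functions is the standard argument against fixed or random features~\cite{Bar,HSSV}. We apply it to the translates of a single target, which is what lets the features depend on the target. Our hard network combines digit extraction~\cite{BMM} with two known signals that have flat spectra, the Rudin--Shapiro sequence~\cite{Rud} and a continuous version of Frank's code~\cite{Fra}.

\section{Preliminaries}

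\subsection{Notation}

Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ stand for positive universal constants, not always the same ones. We write $\e(t)=\exp(2\pi i t)$ and $\sinc t=\sin(\pi t)/(\pi t)$, and we use the Fourier transform $\widehat H(\xi)=\int H(x)\e(-\xi\cdot x)\,dx$. The cube $[0,1]^d$ is denoted by $Q$ and its center by $x_0$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$.

Given a radius $\rho\in(0,1/2]$, let $\nu$ be the uniform probability measure on the ball $\{\|z\|\le\rho\}$ and let $v$ be the volume of this ball. An inscribed cube shows that $v\ge(2\rho/\sqrt d)^d$. For a function $H$ on $\R^d$ and a center $m\in\R^d$ we put
$$H_m(z)=H(m+z),$$
regarded as an element of $L^2(\nu)$. Let $\cP_q\subset L^2(\nu)$ be the polynomials of total degree at most $q$, and let $\Pi_q$ be the orthogonal projection onto $\cP_q$.

We will often use the following {\em chord bound}. If the integral of a function along every chord of a ball of radius $\rho$ parallel to a given axis has modulus at most $a$, then its average over the ball has modulus at most $ad/(2\rho)$. Indeed, the ball contains the double cone over its equatorial section, so $v$ is at least $2\rho/d$ times the $(d-1)$-dimensional volume of that section.

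\subsection{Input distributions}

Our lower bounds need only that most of the distribution is a mixture of small balls.

\begin{Definition}[Thickness]
A distribution $\mu$ with density $p$ is $(\rho,\eta)$-{\em thick} if there is a measurable $w\ge0$ with $\int w\ge1-\eta$ such that
$$w(m)\le p(x)\mathbf 1_Q(x)\quad\text{whenever }\|x-m\|\le\rho .$$
\end{Definition}

If $w(m)>0$ then the ball around $m$ lies in $Q$. Integrating the defining inequality over this ball gives $w\le1/v$. The measure $\mu_w$ with density $w*\nu$ is supported on $Q$, is dominated by $\mu$, and has mass between $1-\eta$ and $1$. In particular,
\begin{equation}\label{eq:mixture}
\|H\|_\mu^2\ \ge\ \|H\|_{\mu_w}^2=\int w(m)\,\|H_m\|_\nu^2\,dm .
\end{equation}
A mixture of $(\rho,\eta)$-thick distributions is $(\rho,\eta)$-thick, as one sees by averaging the functions $w$.

By a log-concave distribution we mean one with a log-concave density on $\R^d$. We use three facts from Lov\'asz and Vempala~\cite[Section 5]{LV}. If $X$ has a log-concave density $p$, mean zero, and identity covariance, then
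\begin{itemize}
\item[(LC1)] $p\ge2^{-8d}$ on $\{\|x\|\le1/9\}$, and $p\le2^{8d}d^{d/2}$ everywhere;
\item[(LC2)] $\Pr(\|X\|>R\sqrt d)\le e^{1-R}$ for $R\ge1$;
\item[(LC3)] for every unit vector $u$, the density of $u\cdot X$ is log-concave and at most $1$.
\end{itemize}

\begin{Lemma}\label{lem:thick}
Let $\eta\in(0,1)$ and $0<\sigma\le\sqrt{\eta/(32d)}$. Every log-concave distribution with covariance $\sigma^2I$ and mean within distance $1/8$ of $x_0$ is $(\rho,\eta)$-thick for $\rho=\sigma\eta/(234d^2)$.
\end{Lemma}

The proof is in the appendix.

\subsection{Problem setup}

A ReLU network alternates affine maps with the coordinatewise map $t\mapsto\max\{t,0\}$, and ends with an affine map. Let $\cN(L,W)$ be the class of functions $\R^d\to[-1,1]$ computed by such networks with $L$ hidden layers of at most $W$ units each.

\begin{Definition}[$r$-unit]
An {\em $r$-unit} is a locally square-integrable function on $\R^d$ of the form $x\mapsto g(Ax)$, where $A\in\R^{r\times d}$.
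\end{Definition}

A neuron with any locally bounded measurable activation is a $1$-unit. A network of any depth whose first layer has $r$ neurons is a single $r$-unit, and so is a leaf of an oblique decision tree of depth $r$.

\begin{Definition}[Flattening cost]
Fix $\mu,L,W,\epsilon$. The {\em flattening cost} $N_r$ is the least positive integer $N$ such that for every $F\in\cN(L,W)$ some sum $f$ of $N$ $r$-units satisfies $\|F-f\|_\mu\le\epsilon$. We define $\Nrelu$ in the same way, with $f$ a ReLU network having one hidden layer of width $N$.
\end{Definition}

Clearly $N_1\le\Nrelu$. Both costs are unchanged when $\mu$ is replaced by its image under an invertible affine map, so we may always give a log-concave $\mu$ mean $x_0$ and covariance $\sigma^2I$, for a $\sigma$ of our choice.

\section{Main Results}

\begin{Theorem}\label{thm:main}
Let $\mu$ be any log-concave distribution on $\R^d$. Let $L\ge2$, $W\ge42d$, $1\le r<d$, and $\epsilon\in(0,1/2]$, and put $\Lambda=dL\log(W+1)/\epsilon$. Then
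$$
(Cd)^{-14d}\,2^{-Ld}\Big(\frac{W}{42d}\Big)^{L(d-r)}\ \le\ N_r\ \le\ \Lambda^{Cd}\,(W+1)^{L(d-r)}
$$
and
$$N_1\ \le\ \Nrelu\ \le\ \Lambda^{Cd}\,(W+1)^{Ld}.$$
\end{Theorem}

If $W\to\infty$ with the other parameters fixed, the theorem gives $N_r=W^{L(d-r)+o(1)}$. If $\epsilon$ is fixed while $d\to\infty$ and $\log W/\log d\to\infty$, it gives $\Nrelu=W^{(1+o(1))Ld}$, uniformly in $L\ge2$ and in $\mu$. We prove the lower bound in this section and the upper bounds in Section~\ref{sec:upper}.

\subsection{The Translation Bound and its Consequences}
\label{sec:translation}

\subsubsection{The Translation Bound}

In the next lemma, $\tau$ measures how strongly the translates of the target can align with any one function. Functions may be complex-valued.

\begin{Lemma}[Translation bound]\label{lem:translation}
Let $w\ge0$ be integrable and let $G$ be bounded and measurable. Suppose that
$$\int w(m)\,|\langle G_m,h\rangle_\nu|^2\,dm\le\tau\quad\text{for every $h$ with }\|h\|_\nu=1.$$
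Then for every integer $q\ge0$ and every sum $f$ of $N$ $r$-units,
$$\int w(m)\,\|G_m-f_m\|_\nu^2\,dm\ \ge\ \int w(m)\,\|\Pi_qG_m\|_\nu^2\,dm-N(q+1)^r\tau .$$
\end{Lemma}

\begin{proof}
For a subspace $V\subset\R^d$, write $z=z_V+z_{V^\perp}$ and let $\E_V$ be conditional expectation given $z_V$ under $\nu$. This is an orthogonal projection on $L^2(\nu)$. Given $z_V$, the vector $z_{V^\perp}$ is uniform on a ball of radius $(\rho^2-\|z_V\|^2)^{1/2}$. So a monomial of degree $j$ in $z_{V^\perp}$ has conditional mean zero if $j$ is odd, and a constant multiple of $(\rho^2-\|z_V\|^2)^{j/2}$ if $j$ is even. Hence $\E_V$ maps $\cP_q$ into the space $\cP_q(V)$ of polynomials of degree at most $q$ in $z_V$. Since $\E_V$ is self-adjoint and leaves $\cP_q$ invariant, it commutes with $\Pi_q$.

Let $f(x)=\sum_{i=1}^Ng_i(A_ix)$, and let $V_i$ be the row space of $A_i$. For every $m$, the function $z\mapsto g_i(A_im+A_iz)$ is fixed by $\E_{V_i}$. Its image under $\Pi_q$ is then also fixed by $\E_{V_i}$, and so lies in $\cP_q(V_i)$. Therefore
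$$\Pi_qf_m\in U:=\cP_q(V_1)+\dots+\cP_q(V_N)\qquad\text{for all }m .$$
The space $U\subset\cP_q$ does not depend on $m$, and $\dim U\le N(q+1)^r$. If $h_1,h_2,\dots$ is an orthonormal basis of $U$, then
$$\|G_m-f_m\|_\nu^2\ge\|\Pi_qG_m-\Pi_qf_m\|_\nu^2\ge\|\Pi_qG_m\|_\nu^2-\sum_j|\langle G_m,h_j\rangle_\nu|^2 .$$
Integrating against $w$ proves the lemma.
\end{proof}

\subsubsection{Targets with a Flat Spectrum}

To use Lemma~\ref{lem:translation} we want $q$ and $\tau$ to be small together. If a target oscillates at most about $K$ times along each axis, we can take $q$ of order $K$. If its energy is spread evenly over all $K^d$ available frequencies, then $\tau$ is of order $K^{-d}$. About $K^{d-r}$ units are then needed. We arrange both properties one coordinate at a time.

\begin{Definition}[Flat signal]
Let $K,\beta\ge1$. A function $\varphi:\R\to\mathbb C$ with period $1$ and $|\varphi|\equiv1$ is $(K,\beta)$-{\em flat} if
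\begin{itemize}
\item[(a)] its total variation over a period is at most $10K$;
\item[(b)] $\big|\int_0^1\varphi(t)\e(-\xi t)\,dt\big|^2\le\beta/K$ for all $\xi\in\R$;
\item[(c)] $\big|\int_I\varphi(t)^2\,dt\big|\le2/\sqrt K$ for every interval $I\subset[0,1]$.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{prop:flat}
Let $\varphi$ be $(K,\beta)$-flat, let $G(x)=\re\prod_{j=1}^d\varphi(x_j)$, and let $\mu$ be $(\rho,1/100)$-thick. If $1\le r<d$ and
$$1\le N\le\Big(\frac{\rho}{Cd}\Big)^{4d}\beta^{-d}K^{d-r},$$
then every sum $f$ of $N$ $r$-units satisfies $\|G-f\|_{\mu_w}\ge0.65$.
\end{Proposition}

We need the following smoothing lemma, which is proved in the appendix and used again in Section~\ref{sec:upper}.

\begin{Lemma}\label{lem:smooth}
Let $G:\R^d\to[-1,1]$ be measurable and $\Z^d$-periodic, with total variation at most $S$ over a period of every axis-parallel line. For every integer $D\ge1$ there is a real trigonometric polynomial $T(x)=\sum_{k\in\Z^d,\,\|k\|_\infty\le D}c_k\,\e(k\cdot x)$ with $|T|\le1$ and
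$$\|G_m-T_m\|_\nu^2\le\frac{Cd^2S}{\rho D}\qquad\text{for all }m\in\R^d .$$
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
The hypothesis on $N$ forces $K\ge(Cd/\rho)^4$. Fix $m$ with $w(m)>0$, so that the ball around $m$ lies in $Q$. We have $G^2=\frac12+\frac12\re\prod_j\varphi(x_j)^2$. Property (c) and the chord bound give
$$\|G_m\|_\nu^2\ge\frac12-\frac{d}{2\rho\sqrt K}\ge0.49 .$$

We next show that almost all of this energy has low degree. By (a) and Lemma~\ref{lem:smooth}, there is a $T$ with $D\le Cd^2K/\rho$ and $\|G_m-T_m\|_\nu\le0.05$. For $\|z\|\le\rho$, the function $t\mapsto T(m+tz)$ is bounded by $1$ on $\R$, and its angular frequencies are at most $b=2\pi D\sqrt d\,\rho$ in absolute value. By Bernstein's inequality for band-limited functions, its $j$-th derivative is bounded by $b^j$. Put $q=\lceil6b\rceil+4$. The Taylor polynomial of $T_m$ of degree $q$ then has error at most $b^{q+1}/(q+1)!\le2^{-q-1}\le0.05$ on the ball. So $G_m$ is within $0.1$ of $\cP_q$, and
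$$\|\Pi_qG_m\|_\nu^2\ge0.48,\qquad q+1\le Cd^3K .$$

It remains to bound $\tau$. Let $G^Q=G\mathbf 1_Q$. By (b), $|\widehat{G^Q}|^2\le(\beta/K)^d$ everywhere. Let $\|h\|_\nu=1$ and extend $h$ by zero outside the ball, so that $\int|h|^2=v$. Using $w\le1/v$ and then Plancherel's theorem,
$$
\int w(m)|\langle G_m,h\rangle_\nu|^2dm\le\frac1{v^3}\int\Big|\int G^Q(m+z)\overline{h(z)}\,dz\Big|^2dm\le\frac1{v^2}\Big(\frac\beta K\Big)^d\le\Big(\frac{d\beta}{\rho^2K}\Big)^d=:\tau .
$$
Hence $N(q+1)^r\tau\le N(Cd^4/\rho^2)^d\beta^dK^{r-d}$, which is at most $0.02$ when the constant in the statement is large enough. Lemma~\ref{lem:translation} and \eqref{eq:mixture} give $\|G-f\|_{\mu_w}^2\ge0.99\cdot0.48-0.02>0.65^2$.
\end{proof}

\subsection{The Hard Network and its Properties}
\label{sec:hard}

\begin{Theorem}\label{thm:lower}
Let $L\ge2$, $W\ge42d$, and $\rho\in(0,1/2]$. There is an explicit $F\in\cN(L,W)$, with weights polynomial in $L$, $W$, and $1/\rho$, such that the following holds. For every $(\rho,1/100)$-thick $\mu$, every $1\le r<d$, and every sum $f$ of $N$ $r$-units with
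$$1\le N\le\Big(\frac{\rho}{Cd}\Big)^{4d}2^{-Ld}\Big(\frac{W}{42d}\Big)^{L(d-r)},$$
we have $\|F-f\|_\mu\ge0.6$.
\end{Theorem}

By Lemma~\ref{lem:thick}, every log-concave distribution has an affine image that is $(cd^{-5/2},1/100)$-thick. So Theorem~\ref{thm:lower} implies the lower bound in Theorem~\ref{thm:main}.

The usual sawtooth oscillates quickly, but it is useless here because its energy sits at a few frequencies. In our network every layer multiplies the number of occupied frequencies in each coordinate by about $W/d$. To reach the exponent $L$ rather than $L-1$, the last layer must do so too, while also forming the product over the coordinates. A single cosine does both jobs.

\subsubsection{Construction of the Signal}

Let $M$ be the largest power of two with $21dM\le W$. Then $M\ge2$ and $M\ge W/(42d)$. Put $K=M^L$ and $\ell=L-1$. The Rudin--Shapiro construction~\cite{Rud} gives bits $b(0),\dots,b(M-1)$ with
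\begin{equation}\label{eq:RS}
\Big|\sum_{a=0}^{M-1}(-1)^{b(a)}\e(ay)\Big|\le\sqrt{2M}\qquad\text{for all }y\in\R .
\end{equation}
For $t\in[0,1)$ define the base-$M$ digits and remainders by $t_0=t$, $a_j=\lfloor Mt_{j-1}\rfloor$, and $t_j=Mt_{j-1}-a_j$. Our signal is the periodic extension of
$$\varphi(t)=(-1)^{b(a_1)+\dots+b(a_{\ell-1})}\ \e\big((a_\ell+1)\,t_\ell\big).$$

\begin{Lemma}\label{lem:signal}
The signal $\varphi$ is $(K,2^{L+2})$-flat.
\end{Lemma}

\begin{proof}
The digits $a_1,\dots,a_\ell$ are constant on each of $M^\ell$ intervals of length $M^{-\ell}$. On each of them $\varphi$ has variation at most $2\pi M$, and it jumps by at most $2$ at the endpoint. This proves (a). The integral of $\varphi^2$ over each of these intervals vanishes, so $|\int_I\varphi^2|\le2M^{-\ell}\le2/\sqrt K$, because $\ell\ge L/2$. This proves (c).

For (b), write $t=\sum_{j\le\ell}a_jM^{-j}+t_\ell M^{-\ell}$ and put $u=\xi M^{-\ell}$. The integral factors as
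$$
M^{-\ell}\prod_{j=1}^{\ell-1}\Big(\sum_{a=0}^{M-1}(-1)^{b(a)}\e(-\xi aM^{-j})\Big)\cdot\Sigma,\qquad
\Sigma=\sum_{a=0}^{M-1}\e(-ua)\int_0^1\e\big((a+1-u)y\big)\,dy .
$$
At most two values of $a$ have $|a+1-u|<1$, and each contributes at most $1$ to $|\Sigma|$. Every other term equals
$$\frac{\e(-u(a+1))-\e(-ua)}{2\pi i\,(a+1-u)} .$$
The numerators telescope, so their sum over any range of consecutive $a$ has modulus at most $2$. On each of the two ranges $a+1-u\ge1$ and $a+1-u\le-1$, the factor $1/|a+1-u|$ is monotone and at most $1$. Summation by parts bounds the contribution of each range by $1/\pi$, so $|\Sigma|\le3$. By \eqref{eq:RS}, the squared modulus of the integral is at most $9M^{-2\ell}(2M)^{\ell-1}\le2^{L+2}/K$.
\end{proof}

\subsubsection{Implementation and Error Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $G(x)=\re\prod_i\varphi(x_i)$, and write $a_j^{(i)},t_j^{(i)}$ for the digits and remainders of $x_i$. Put $\gamma=10^{-4}\rho/(d^2LM)$ and
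$$\Gamma=\bigcup_{a=0}^{M-1}\Big[\frac aM,\ \frac{a+1}M-\gamma\Big].$$
Call $t\in[0,1)$ {\em good} if $t_0,\dots,t_{\ell-1}\in\Gamma$. We describe what the network does when all coordinates of $x$ are good.

A function that is affine on each interval of $\Gamma$ agrees on $\Gamma$ with an affine combination of the $2M$ ReLUs whose kinks are the endpoints of these intervals. For $j=1,\dots,\ell$, hidden layer $j$ applies these $2M$ ReLUs to $t_{j-1}^{(i)}$, for every $i$. The quantities $t_j^{(i)}$, $b(a_j^{(i)})$, and $(a_j^{(i)}+1)t_j^{(i)}$ are then affine functions of the outputs of layer $j$.

To keep track of the sign, set $\kappa_0=0$ and $\kappa_j=(\kappa_{j-1}\bmod2)+\sum_ib(a_j^{(i)})$ for $1\le j<\ell$. Each $\kappa_j$ is an integer in $[0,d+1]$, so $d+1$ additional ReLUs in layer $j$ compute $\kappa_{j-1}\bmod2$. Thus
$$\Theta=\tfrac12(\kappa_{\ell-1}\bmod2)+\sum_{i=1}^d(a_\ell^{(i)}+1)\,t_\ell^{(i)}\ \in\ [0,dM+1]$$
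is an affine function of the outputs of layer $\ell$, and $G(x)=\cos2\pi\Theta$.

Layer $L$ computes the piecewise linear interpolant of $\cos2\pi\Theta$ on $[0,dM+1]$ with step $1/16$, extended by constants. Its error on this interval is at most $(2\pi/16)^2/8<0.02$, and its values lie in $[-1,1]$ on every input, good or not. The first $\ell$ layers have $2dM+d+1$ units each and the last has $16dM+17$. Both numbers are at most $21dM\le W$. So the resulting function $F$ belongs to $\cN(L,W)$, and its weights are polynomial in $d$, $M$, and $1/\gamma$.

If $t$ is uniform on $[0,1)$ then so is each $t_j$. The values of $t$ that are not good therefore have measure at most $LM\gamma$. By the chord bound, in any ball of radius $\rho$ inside $Q$, the points with a coordinate that is not good make up a fraction at most $d\cdot LM\gamma\,d/(2\rho)\le10^{-4}$. Hence $\|F-G\|_{\mu_w}\le0.02+2\cdot0.01=0.04$. By Lemma~\ref{lem:signal}, Proposition~\ref{prop:flat}, and \eqref{eq:mixture},
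$$\|F-f\|_\mu\ge\|F-f\|_{\mu_w}\ge0.65-0.04>0.6 .\qedhere$$
\end{proof}

\section{Methods for Flattening a Network}
\label{sec:upper}

We now prove the upper bounds in Theorem~\ref{thm:main}. Fix $F\in\cN(L,W)$, and in this section put $K=(W+1)^L$. Let $\eta=\epsilon^2/200$, and give $\mu$ mean $x_0$ and covariance $\sigma^2I$, where $\sigma=\sqrt{\eta/(32d)}$. By Lemma~\ref{lem:thick}, $\mu$ is $(\rho,\eta)$-thick with $1/\rho\le(d/\epsilon)^C$. Since $\sigma\sqrt d\le1/2$, (LC2) gives
\begin{equation}\label{eq:tail}
\mu\big(\R^d\setminus[-R,R]^d\big)\le e^{1-R}\qquad\text{for }R\ge1 .
\end{equation}

Along any line, each hidden layer divides each linear piece into at most $W+1$ pieces. So $F$ has at most $K$ linear pieces, and total variation at most $2K$, on every line. The periodic extension of $F$ from $[0,1)^d$ therefore satisfies the hypothesis of Lemma~\ref{lem:smooth} with $S=4K$. Since $\mu-\mu_w$ has mass at most $\eta$, for a suitable $D\le(d/\epsilon)^CK$ we obtain a trigonometric polynomial $T$ with
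\begin{equation}\label{eq:T}
\|F-T\|_\mu^2\le4\eta+\frac{Cd^2K}{\rho D}\le\frac{\epsilon^2}{16},\qquad\sum_{\|k\|_\infty\le D}|c_k|^2\le1 .
\end{equation}
We approximate $T$ by complex-valued functions below. Taking real parts at the end does not increase the error.

\subsection{Obtaining a sum of $r$-units}

\begin{Proposition}\label{prop:units}
There is a sum $\tilde T$ of at most $\Lambda^{Cd}K^{d-r}$ $r$-units with $\|F-\tilde T\|_\mu\le\epsilon/2$.
\end{Proposition}

The polynomial $T$ has about $D^d$ frequencies. We use interpolation to move them onto about $D^{d-r}$ subspaces of dimension $r$.

\begin{proof}
Let $R=\lceil C_0d\log(dD/\epsilon)\rceil$ for a large universal constant $C_0$, and let $n=18DR$. Then $n\le\Lambda^CK$. Let $y_1,\dots,y_n$ be the zeros of the $n$-th Chebyshev polynomial and $\lambda_1,\dots,\lambda_n$ their Lagrange basis. We use the following classical facts~\cite{Riv}. For $y\in[-1,1]$,
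\begin{equation}\label{eq:cheb}
\sum_a|\lambda_a(y)|\le C\log n,\qquad|\lambda_a(y)|\le\frac1{n|y-y_a|},
\end{equation}
and interpolation of a real function $g$ at these nodes has error at most $\sup|g^{(n)}|/(2^{n-1}n!)$.

Let $d'=d-r+1$. For each frequency $k$, let $j\le d'$ be the first index at which $|k_1|,\dots,|k_{d'}|$ attain their maximum, and put $t=k_j$. In the term $c_k\prod_i\e(k_ix_i)$ of $T$, for each $i\le d'$ other than $j$, replace the factor $\e(k_ix_i)$ by
\begin{equation}\label{eq:replace}
\sum_{a=1}^n\lambda_a(k_i/t)\,\e(ty_ax_i),
\end{equation}
where $0/0$ is read as $0$. Call the result $\tilde T$. After the products are expanded, every term is a function of the $r$ linear features
$$x_j+\sum_{i\le d',\,i\ne j}y_{a_i}x_i,\qquad x_{d'+1},\ \dots,\ x_d .$$
There are at most $dn^{d-r}$ choices of $j$ and $(a_i)$. So $\tilde T$ is a sum of at most $\Lambda^{Cd}K^{d-r}$ $r$-units.

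The expression \eqref{eq:replace} is the interpolant of $y\mapsto\e(tyx_i)$, evaluated at $k_i/t\in[-1,1]$. For $|x_i|\le R$ its error is at most $4(\pi DR)^n/n!\le4\cdot2^{-n}$. Hence $|T-\tilde T|\le8d\,2^{-n}(2D+1)^d\le\epsilon/8$ on $[-R,R]^d$. By \eqref{eq:cheb}, the moduli of all the coefficients in the expansion of $\tilde T$ add up to at most $A=(Cn)^{2d}$. If $C_0$ is large enough, then
\begin{equation}\label{eq:R}
6A\,e^{(1-R)/2}\le\epsilon/8 .
\end{equation}
With \eqref{eq:tail} this gives $\|T-\tilde T\|_\mu\le\epsilon/4$, and \eqref{eq:T} completes the proof.
\end{proof}

\subsection{Obtaining a ReLU network}

\begin{Proposition}\label{prop:relu}
There is a ReLU network $f$ with one hidden layer of width at most $\Lambda^{Cd}K^d$ such that $\|F-f\|_\mu\le\epsilon$.
\end{Proposition}

We replace each of the roughly $K^{d-1}$ units of $\tilde T$ by a linear spline with roughly $K$ knots. Adding up their errors would cost too much, so we shift the knots at random and let the errors cancel.

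\begin{proof}
Take $r=1$ in the previous proof. Then $\tilde T(x)=\sum_ug_u(u\cdot x)$, where $u$ runs over the $dn^{d-1}$ vectors indexed by $j$ and $(a_i)_{i\ne j}$. Each has $\|u\|\ge1$ and $\|u\|_1\le d$, and each $g_u(s)=\sum_{|t|\le D}\hat g_u(t)\e(ts)$ has period $1$.

We first bound the total energy of the $g_u$. Fix $j$ and $t$. The coefficients $\hat g_u(t)$ for the vectors $u$ with this $j$ are obtained from the coefficients $c_k$ assigned to $(j,t)$, padded with zeros, by applying the $(d-1)$-fold tensor power of the matrix $(\lambda_a(b/t))_{a\le n,\,|b|\le|t|}$. The points $b/t$ are at least $1/n$ apart, so by \eqref{eq:cheb} every row and every column of this matrix has absolute sum at most $C\log n$. Its operator norm is then at most $C\log n$. Summing over $(j,t)$ and using \eqref{eq:T},
\begin{equation}\label{eq:energy}
\sum_u\sum_t|\hat g_u(t)|^2\le(C\log n)^{2d}.
\end{equation}

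Let $H\ge2D$ be an integer and $\theta\in[0,1)$. By Poisson summation, the piecewise linear interpolant of $\e(ts)$ at the knots $(\theta+\Z)/H$ is $\e(ts)\sum_{l\in\Z}\sinc^2(t/H+l)\,\e(l(Hs-\theta))$. Draw the $\theta_u$ independently and uniformly. Let $\tilde g_u$ be the interpolant, with shift $\theta_u$, of $\sum_t\hat g_u(t)\e(ts)/\sinc^2(t/H)$. Then
$$\tilde g_u(s)-g_u(s)=\sum_{l\ne0}\e\big(l(Hs-\theta_u)\big)\sum_t\hat g_u(t)\Big(\frac t{t+lH}\Big)^2\e(ts).$$
For each $s$ this has mean zero. Since $|t/(t+lH)|\le2D/(|l|H)$, its variance is a $1$-periodic function of $s$ whose integral over a period is at most $C(D/H)^4\sum_t|\hat g_u(t)|^2$. If $X\sim\mu$, then by (LC3) the density of $u\cdot X$ is unimodal and at most $1/\sigma$, so the density of $u\cdot X\bmod1$ is at most $3/\sigma$. By independence and \eqref{eq:energy},
$$\E\,\Big\|\sum_u\tilde g_u(u\cdot x)-\tilde T\Big\|_\mu^2\le\frac C\sigma\Big(\frac DH\Big)^4(C\log n)^{2d}\le\frac{\epsilon^2}{16}$$
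for some $H\le\Lambda^{Cd}K$. Fix shifts that achieve this bound.

Finally, extend each $\tilde g_u$ by constants outside $[-dR,dR]$. This changes nothing on $[-R,R]^d$. Since $\sinc^2(t/H)\ge1/3$, the sum is bounded by $3A$ both before and after the change. By \eqref{eq:tail} and \eqref{eq:R}, it moves by at most $\epsilon/8$ in $L^2(\mu)$. Each $\tilde g_u$ is now a constant plus a combination of at most $2dRH+3$ ReLUs. The total width is $dn^{d-1}(2dRH+3)\le\Lambda^{Cd}K^d$, and the total error is less than $\epsilon$.
\end{proof}

Propositions~\ref{prop:units} and~\ref{prop:relu} complete the proof of Theorem~\ref{thm:main}.

\section{The Power of the Translation Bound}

We give two applications. The first specializes Theorem~\ref{thm:lower} to networks of polynomial size. The second applies Lemma~\ref{lem:translation} directly, in a regime where we cannot afford to lose powers of $d$.

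\subsection{Example of small networks under natural distributions}
\label{sec:natural}

\begin{Corollary}\label{cor:natural}
Let $\mu$ be either a log-concave distribution, or the law of $Y+\zeta Z$, where $Y$ is an arbitrary random vector in the unit ball, $Z\sim N(0,I_d)$ is independent of $Y$, and $\zeta\in(0,1]$. In the first case put $\zeta=1$. Let $1\le r\le d/2$.
\begin{itemize}
\item[1.] Some $F\in\cN(2,W)$ with $W\le(d/\zeta)^C$ is at distance at least $0.6$, in $L^2(\mu)$, from every sum of $d^d$ $r$-units.
\item[2.] For every $L\ge C\log(d/\zeta)$, some $F\in\cN(L,W)$ with $W\le Cd$ is at distance at least $0.6$ from every sum of $2^{Ld}$ $r$-units.
\end{itemize}
\end{Corollary}

\begin{proof}
In both cases an affine image of $\mu$ is $(c\zeta d^{-5/2},1/100)$-thick. In the second case, use the map $x\mapsto x_0+x/\sqrt{3200d}$, apply Lemma~\ref{lem:thick} conditionally on $Y$, and recall that mixtures preserve thickness. The threshold in Theorem~\ref{thm:lower} is then at least $(\zeta/d)^{Cd}\,2^{-Ld}\,(W/(42d))^{Ld/2}$. For the first claim take $L=2$ and $W$ a large enough power of $d/\zeta$. For the second take $W=64\cdot42d$.
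\end{proof}

\begin{Remark}
A radial target works as well for two hidden layers. Van der Corput's lemma says that $|\int_I\exp(i\theta(t))\,dt|\le8/\sqrt a$ when $\theta''\ge a>0$ on $I$. It shows that the periodic extension of $\e(K(t-1/2)^2)$ from $[0,1)$, which has variation $\pi K$, is $(K,6)$-flat. So Proposition~\ref{prop:flat} applies to $\cos(2\pi K\|x-x_0\|^2)$. After rescaling, we find that for some $\lambda$ polynomial in $d$, the function $\cos(\lambda\|x\|^2)$ is at distance at least $0.65$ from every sum of $d^d$ neurons, under the standard Gaussian and under every other centered isotropic log-concave distribution.
\end{Remark}

\subsection{Example of Lipschitz radial functions}
\label{sec:radial}

Let $\Nrad$ be the least positive integer $N$ such that, for every $1$-Lipschitz $\phi:[0,1]\to\R$, some ReLU network with one hidden layer of width $N$ is uniformly within $\epsilon$ of $\phi(\|x\|)$ on the unit ball of $\R^d$. This is the setting of~\cite{SES}.

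\begin{Theorem}\label{thm:radial}
Let $\epsilon\in(0,1/2]$ and $\Phi=d\log\big(1+\frac1{\epsilon d}\big)$. Then
$$c\,e^{c\Phi}\ \le\ \Nrad\ \le\ d^C e^{C\Phi}.$$
\end{Theorem}

Since $\Phi\le1/\epsilon$, the degree of the polynomial in $d$ does not depend on the accuracy. The lower bound uses the fact that translating $\e(\lambda\|x\|^2)$ multiplies it by a plane wave. For the upper bound we approximate the target by a function whose Fourier transform has mass $e^{C\Phi}$, and then sample frequencies as in~\cite{Bar}.

\begin{proof}[Proof of the lower bound]
Put $\lambda=1/(32\pi\epsilon)$, so that $\Phi\le32\pi\lambda$. We may assume $\lambda\ge2$, since otherwise $\Phi$ is bounded. Let $k=\min\{d,\lfloor\lambda/2\rfloor\}$ and restrict all functions to a $k$-dimensional coordinate subspace. The real and imaginary parts of $G(x)=\e(\lambda\|x\|^2)$ are radial and $4\pi\lambda$-Lipschitz on the unit ball. So some sum $f$ of $2\Nrad$ complex $1$-units satisfies $|G-f|\le8\pi\lambda\epsilon=1/4$ there.

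Apply Lemma~\ref{lem:translation}, whose proof is valid in every dimension, in $\R^k$. Take $\rho=1/2$ and let $w$ be the density of $\nu$, so that $m+z$ always lies in the unit ball. We have $G_m(z)=\e(\lambda\|m\|^2)\,\e(\lambda\|z\|^2)\,\e(2\lambda m\cdot z)$. By Plancherel's theorem in the variable $2\lambda m$, we may take
$$\tau=v^{-2}(2\lambda)^{-k}\le\Big(\frac k{2\lambda}\Big)^k .$$
The first $\lceil35\lambda\rceil$ terms of the exponential series approximate $G$ within $1/4$ on the unit ball. So $\|\Pi_qG_m\|_\nu^2\ge15/16$ for some $q$ with $q+1\le71\lambda$. The lemma gives $\frac1{16}\ge\frac{15}{16}-142\lambda\Nrad\tau$, and therefore
$$\Nrad\ge\frac{(2\lambda/k)^{k-1}}{100k}\ge\frac{(\lambda/k)^{k-1}}{100}.$$
If $\lambda<2d$, this is at least $2^{\lambda/2-2}/100\ge c\,e^{c\Phi}$. If $\lambda\ge2d$, then $k=d$ and $1+32\pi\lambda/d\le(\lambda/d)^8$, so it is at least $e^{\Phi/16}/100$.
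\end{proof}

\begin{proof}[Proof of the upper bound]
After subtracting a constant we may assume $\phi(1)=0$, and so $|\phi|\le1$. We claim that $\phi(\|x\|)$ is within $\epsilon/2$, on the unit ball, of a function
$$\Psi(x)=\re\int\e(\xi\cdot x)\,d\alpha(\xi),$$
where the complex measure $\alpha$ has total variation at most $A$ and is supported on $\{\|\xi\|\le B\}$, with $1\le A,B\le d^Ce^{C\Phi}$.

The claim implies the bound. Sampling frequencies from $|\alpha|$, normalized, gives unbiased estimates of $\Psi$ that are cosines of amplitude at most $A$ and Lipschitz constant at most $2\pi AB$. By Hoeffding's inequality and a union bound over a $c\epsilon/(AB)$-net of the ball, some average of $CA^2\epsilon^{-2}d\log(CAB/\epsilon)$ of them is uniformly within $\epsilon/4$ of $\Psi$. Each cosine is within $\epsilon/4$ of a linear spline with $CAB/\epsilon$ knots. Since $1/\epsilon\le e^\Phi$, the total width is at most $d^Ce^{C\Phi}$. We prove the claim in two cases.

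{\em Case 1: $\epsilon\ge1/d$.} Here $\Phi\ge(\log2)/\epsilon$. Define $y\in[0,1]$ by $e^{-\|x\|^2}=1-(1-1/e)y^2$. This expresses $\|x\|$ as an even function of $y$ that is $C$-Lipschitz on $[-1,1]$. By Jackson's theorem, $\phi(\|x\|)$ is within $\epsilon/4$ of an even polynomial in $y$ of degree $q\le C/\epsilon$. This polynomial is bounded by $2$ on $[-1,1]$, so its coefficients have absolute sum at most $C^{q+1}$. Substituting for $y^2$ turns it into $\sum_{j\le q}b_je^{-j\|x\|^2}$, where $\sum_j|b_j|\le A:=e^{C/\epsilon}$. Now $e^{-j\|x\|^2}=\E\cos(\sqrt{2j}\,Z\cdot x)$ for $Z\sim N(0,I_d)$. By Markov's inequality, discarding the event $\|Z\|^2>4dA/\epsilon$ changes the sum by at most $\epsilon/4$. This proves the claim.

{\em Case 2: $\epsilon<1/d$.} Here $\Phi\ge d\log2$. Extend $\phi$ to an even function on $\R$ that vanishes outside $[-1,1]$. Let $\delta=c\epsilon$ for a small constant $c$, and let $\chi$ be the probability density proportional to $\sinc^4(t/\delta)\sinc^{2d}(t)$. The second factor is at least $1/2$ for $|t|\le\delta/2$. So the normalizing integral is at least a constant times $\delta$, and $\int|t|\chi(t)\,dt\le C\delta\le\epsilon/2$. The function $\psi=\phi*\chi$ is even, is bounded by $1$, and is within $\epsilon/2$ of $\phi$. It satisfies $|\psi(t)|\le C(\pi(t-1))^{-2d}\le Ct^{-2d}$ for $t\ge2$. Its Fourier transform is supported on $[-B,B]$, where $B=2/\delta+d\le C/\epsilon$.

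Let $\Psi(x)=\psi(\|x\|)$, and let $\omega_d\le(C/d)^{d/2}$ be the volume of the unit ball. The decay of $\psi$ gives $\int\Psi^2\le C2^d\omega_d$. Being bounded and band-limited, $\psi$ extends to an even entire function with $|\psi(s)|\le\exp(2\pi B|\im s|)$. Hence $\psi\big((\sum_jz_j^2)^{1/2}\big)$ is an entire extension of $\Psi$ to $\mathbb C^d$. Since $|\im(\sum_jz_j^2)^{1/2}|\le\|\im z\|$, the Paley--Wiener--Schwartz theorem shows that $\widehat\Psi$ is supported on $\{\|\xi\|\le B\}$. By Cauchy--Schwarz and Plancherel,
$$\int|\widehat\Psi|\le(\omega_dB^d)^{1/2}(C2^d\omega_d)^{1/2}\le\Big(\frac C{\epsilon d}\Big)^{d/2}\le e^{C\Phi}.$$
The claim follows with $d\alpha=\widehat\Psi(\xi)\,d\xi$.
\end{proof}

\section{Conclusions and Future Directions}

In the worst case, neither large weights, nor freely chosen activations, nor a favorable log-concave distribution makes a deep network cheap to flatten. We mention two questions that remain.

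For units with arbitrary activations we have found the exact exponent $L(d-1)$, but for ReLU units in fixed dimension we have only placed it between $L(d-1)$ and $Ld$. Our lower bound counts directions, and reaching $Ld$ would require an argument that also counts the kinks along each direction. Second, the translation bound uses orthogonal projection and is specific to the squared loss. It would be interesting to know the cost of flattening when only the sign of the output must be preserved.

\appendix

\section{More Proofs}

\subsection{Proof of Lemma~\ref{lem:thick}}

Use coordinates centered at the mean, and let $X$ have the given density $p$. By (LC1) and scaling, $p\ge a\sup p$ on the ball of radius $\sigma/9$, where $a=2^{-16d}d^{-d/2}$. Note that $\log(1/a)\le12d^2$. Put $t=\eta/(26d^2)$, so that $\rho=t\sigma/9$. For every $x$ and every $\|z\|\le\rho$, log-concavity gives
$$p\big((1-t)x+z\big)\ge p(x)^{1-t}\,p(z/t)^t\ge a^tp(x).$$
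Define $w$ by $w((1-t)x)=a^tp(x)\mathbf 1\{\|x\|\le1/4\}$. If $w(m)>0$, then the ball of radius $\rho$ around $m$ lies within distance $1/8+1/4+\rho<1/2$ of the center of $Q$, and hence inside $Q$. So $w$ satisfies the required pointwise inequality. Finally, by Markov's inequality for $\|X\|^2$,
$$\int w=(1-t)^d\,a^t\,\Pr(\|X\|\le1/4)\ge1-13td^2-16d\sigma^2\ge1-\eta .$$

\subsection{Proof of Lemma~\ref{lem:smooth}}

The Jackson kernel is a nonnegative trigonometric polynomial of degree at most $D$ that is a probability density on $[-1/2,1/2]$ and has first absolute moment at most $C/D$. Let $Y\in\R^d$ have independent coordinates with this density, and put $T(x)=\E\,G(x+Y)$. Then $T$ is a real trigonometric polynomial of the required form, and $|T|\le1$.

A $1$-periodic function $g$ with variation at most $S$ over a period satisfies $\int_0^1|g(t+y)-g(t)|\,dt\le|y|S$. Every chord of a ball of radius $\rho$ has length at most $1$. By the chord bound, shifting one coordinate by $y$ therefore changes $G$ by at most $|y|Sd/(2\rho)$ on average over any such ball, whatever its center. Shifting the coordinates one at a time gives
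$$\int|G_m-T_m|\,d\nu\le\frac{Sd}{2\rho}\,\E\|Y\|_1\le\frac{Cd^2S}{\rho D}.$$
The lemma follows because $|G-T|^2\le2|G-T|$.

\end{document}
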